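\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\bm}{\boldsymbol}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Block Sparsity of Near/Far-Field Channels With ELAAs:
A Telescoping Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extremely large-scale antenna array (ELAA) may serve users in both its
near field and its far field. Wang, Fang, Duan and Li showed that the
resulting channel is block-sparse in a chirp-modulated Fourier basis: with
$N$ antennas, the significant coefficients of each path lie in one block of
length $\mathcal{O}(\sqrt N)$. Their proof replaces a quadratic exponential
sum by an integral and then estimates Fresnel functions. In this paper, we
give a shorter proof, which consists of a classical telescoping identity and
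one summation by parts. It treats the sum itself and yields a narrower block.
For the integral, we recover the original theorem for every $N$ and every
significance threshold $\delta$. For the sum, and $N>400$, we obtain it
whenever $\delta>c_*/N$, where $c_*\approx1.0163$, and we show that $c_*$
cannot be lowered.
\end{abstract}

\section{Introduction}
At millimeter wave and terahertz frequencies, the near field of an extremely
large-scale antenna array (ELAA) can cover much of a cell. A path that
originates there has a curved wavefront and occupies many bins of the
discrete Fourier transform (DFT). Estimating such a channel from few pilots
requires a description of these bins.

One approach is the polar-domain dictionary of~\cite{CuiDai22}, which samples
both angle and distance and is therefore overcomplete. Another keeps the DFT
and describes the spread of a path approximately, through a surrogate beam
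pattern~\cite{WuYou23} or the principle of stationary phase~\cite{Wave24}.

Wang, Fang, Duan and Li~\cite{WangFang24}, extending~\cite{WangFang23},
multiplied the DFT matrix by a chirp. Their main theorem places the
coefficients of magnitude at least $\delta$ in an explicit block of length
$\mathcal{O}(\sqrt N)$, where $N$ is the number of
antennas.\footnote{All numbering and comments refer to the arXiv
version~\cite{WangFang24}. We have not examined the journal
version~\cite{WangFang26}.} It has since been applied to planar
arrays~\cite{ChenWang26}. The proof replaces a sum by an integral, completes
the square to reach the two Fresnel functions, proves a tail estimate for
each, and distinguishes three positions of the stationary point. The case of
zero chirp is handled separately. The error of the first step is assessed
only by simulation.

Rigorous tools for such sums are known in number theory. The expansion of
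Paris~\cite{Paris14}, used for explicit bounds in~\cite{LiuLiu26}, controls
the difference between the sum and the integral through contour integration
and error-function asymptotics. The Kusmin--Landau
inequality~\cite{Landau28,Arias20} is elementary. It bounds an exponential
sum by $\cot(\gamma/4)\approx4/\gamma$ when the phase increments are monotone
and lie in $[\gamma,2\pi-\gamma]$. The constant $4$ is optimal for general
phases, whereas the block of~\cite{WangFang24} requires $2\sqrt2$. To reach
that constant, one would have to reopen Landau's proof and carry its two
endpoint terms separately.

In this paper, we use the fact that a quadratic exponential, like a linear
one, telescopes once it is multiplied by a sine. A single summation by parts
then gives the familiar far-field sidelobe envelope, and the theorem follows.
No special function, approximation step or quoted estimate is needed, and
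zero chirp is not a separate case. The telescoping device is not new. Without
the linear term, it appears in Estermann's determination of the sign of the
Gauss sum~\cite{Estermann45} (see also~\cite[Ch.~7]{Hua82}), and summation by
parts against monotone weights also underlies Landau's proof. Our
contribution is to show that this device suffices for the block-sparsity
theorem, and to find the thresholds at which that theorem holds for the exact
coefficients of a large array.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the
coherence bound and derives block sparsity from it, and
Section~\ref{sec:end} concludes. The coherence bound is proved in
Appendix~\ref{app:coh}.

\section{System Model and Problem Formulation}
\label{sec:model}
\subsection{System Model}
We work in the setting of~\cite{WangFang24}. A uniform linear array has
$N\ge2$ antennas, wavelength $\lambda$, spacing $d=\lambda/2$ and aperture
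$D=(N-1)d$. A user observes $\bm y=\bm F\bm h+\bm n$, where $\bm F$ is the
pilot matrix, $\bm h\in\mathbb{C}^N$ is the channel and $\bm n$ is noise.
Our concern is the sparsity of $\bm h$, which allows $\bm F$ to have few rows.

\subsection{Channel Model}
For an angle $\theta$ and an effective distance $\mu\in(0,\infty]$, let
$\bm v(\theta,\mu)$ be the steering vector with entries
\begin{align}
\frac{1}{\sqrt N}\exp\Big(j\pi n\sin\theta
-j\frac{\pi d^2n^2}{\lambda\mu}\Big),\quad 0\le n\le N-1.
\end{align}
A path with angle $\theta_l$ and range $r_l$ has effective distance
$\mu_l=r_l/\cos^2\theta_l$, and
\begin{align}
\bm h=\sum_{l=0}^{L-1}g_l\,\bm v(\theta_l,\mu_l).
\end{align}
As in~\cite{WangFang24}, this second-order model of the wavefront is taken to
be exact. The dictionary below has a parameter $\mu$, and we keep the
assumption made there:
\begin{itemize}
\item[A1] Every $r_l$, and also $\mu$, is at least the Fresnel distance
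$F_r\triangleq0.62\sqrt{D^3/\lambda}$.
\end{itemize}

\section{Block-Sparsity Representation and Analysis}
\label{sec:main}
Let $\bm D_\mu$ have columns $\bm v(\vartheta_m,\mu)$, where
$\sin\vartheta_m=(2m-N-1)/N$ for $1\le m\le N$. It is a DFT matrix multiplied
by unimodular diagonal factors, hence unitary. Thus
$\bm h=\bm D_\mu\bm\beta_\mu$, with
\begin{align}
\bm\beta_\mu=\sum_{l=0}^{L-1}g_l\bm\alpha_l,\qquad
\bm\alpha_l\triangleq\bm D_\mu^H\bm v(\theta_l,\mu_l).
\end{align}
We study $\bm\alpha_0$ and return to several paths in Remark~\ref{rem:multi}.

\subsection{Coherence of Near-Field Steering Vectors}
Put
\begin{align}
a\triangleq\pi(\sin\vartheta_m-\sin\theta_0),\quad
b\triangleq\frac{\pi d^2}{\lambda}\Big(\frac1{\mu_0}-\frac1\mu\Big),
\end{align}
and let $\tilde a\in[-\pi,\pi)$ be congruent to $a$ modulo $2\pi$. Then
$|\bm\alpha_0(m)|$ equals
\begin{align}
M(a,b)\triangleq\frac1N\bigg|\sum_{n=0}^{N-1}
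e^{-j(\tilde an+bn^2)}\bigg|.
\end{align}
For $b\neq0$, the proof in~\cite{WangFang24} bounds instead
\begin{align}
\widetilde M(a,b)\triangleq\frac1N\bigg|\int_0^{N-1}
e^{-j(\tilde at+bt^2)}\,dt\bigg|,
\end{align}
which is written there in terms of Fresnel functions. We treat both
quantities. Define
\begin{align}
\rho\triangleq(N-1)|b|,\qquad
\gamma\triangleq\min_{0\le t\le N-1}|\tilde a+2bt|.
\end{align}
Across the array, the local frequency $\tilde a+2bt$ sweeps a band of width
$2\rho$, and $\gamma\in[0,\pi]$ is the distance from this band to zero.
Under A1 we have $|1/\mu_0-1/\mu|\le1/F_r$, so the band is narrow:
\begin{align}
\rho=\frac{\pi D}{2}\Big|\frac1{\mu_0}-\frac1\mu\Big|
\le\frac{\pi}{1.24}\sqrt{\frac{2}{N-1}}.
\label{eq:rho}
\end{align}

\begin{proposition}
\label{prop:coh}
Let $\gamma>0$. If $\rho<\pi/2$, then
\begin{align}
NM(a,b)\le\max\Big\{\frac1{\sin(\gamma/2)},\ \frac1{\cos\rho}\Big\}.
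\label{eq:sum}
\end{align}
Moreover, $N\widetilde M(a,b)\le2/\gamma$ for every $\rho$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:coh}.
\end{IEEEproof}

\subsection{Block-Sparsity of the Hybrid Near/Far-Field Channel}
\subsubsection{Location of the Block}
Suppose that $\rho<\pi/2$ and $NM(a,b)\ge N\delta>1/\cos\rho$. Then either
$\gamma=0$, or the maximum in~\eqref{eq:sum} is its first term. In both cases
$\sin(\gamma/2)\le1/(N\delta)$. Since $\gamma\le\pi$, we have proved the
following.

\begin{theorem}
\label{thm:one}
Let $\rho<\pi/2$ and $N\delta>1/\cos\rho$. If $M(a,b)\ge\delta$, then
$\gamma\le\pi\eta_0$, where
\begin{align}
\eta_0\triangleq\frac2\pi\arcsin\frac1{N\delta}
=\frac1\pi\arccos\Big(1-\frac{2}{N^2\delta^2}\Big).
\end{align}
\end{theorem}

For $b=0$, the hypothesis is $\delta>1/N$ and $\gamma=|\tilde a|$, so this is
exactly \cite[Theorem~1]{WangFang24}. For $b\ne0$, the margins used
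in~\cite{WangFang24} are
\begin{align}
\eta_1\triangleq\frac{2\sqrt2}{N\pi\delta},\qquad
\eta_2\triangleq\eta_1+\frac{2\rho}{\pi}.
\end{align}
Let $u_*\in(1.3915,1.3916)$ be the positive root of $u=\sqrt2\sin u$, and put
$c_*\triangleq1/\sin u_*\approx1.0163$. The next statement is
\cite[Theorem~2]{WangFang24}. Case (i) is what the proof given there
establishes, and case (ii) concerns the true coefficients.

\begin{theorem}
\label{thm:two}
Let $b\neq0$ and $\delta>0$. Suppose that either
\begin{itemize}
\item[(i)] $\widetilde M(a,b)\ge\delta$, or
\item[(ii)] $M(a,b)\ge\delta$, and
\begin{align}
\rho<\pi/2,\qquad N\delta>\max\{c_*,1/\cos\rho\}.
\label{eq:range}
\end{align}
\end{itemize}
Then
\begin{align}
\begin{aligned}
-\eta_2\le\tilde a/\pi\le\eta_1&\quad\text{if }b>0,\\
-\eta_1\le\tilde a/\pi\le\eta_2&\quad\text{if }b<0.
\end{aligned}
\label{eq:block}
\end{align}
More precisely, $\gamma\le\pi\eta$ with $\eta<\eta_1$, where
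$\eta=\eta_1/\sqrt2$ in case (i) and $\eta=\eta_0$ in case (ii).
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:two}.
\end{IEEEproof}

\begin{remark}
The statement in~\cite{WangFang24} prints $\tilde a$ in place of
$\tilde a/\pi$. This is a misprint: its proof and its restatement
\cite[Eqs.~(44)--(45)]{WangFang24} both have the scaling of~\eqref{eq:block}.
\end{remark}

\subsubsection{Length of the Block}
As $m$ varies, $\tilde a/\pi$ runs through $N$ points with spacing $2/N$ on
the circle $\mathbb{R}/2\mathbb{Z}$. The condition $\gamma\le\pi\eta$ confines
it to a closed arc of length $2\eta+2\rho/\pi$. Hence $m$ lies in a block of
at most
\begin{align}
\lfloor N\eta+N\rho/\pi\rfloor+1
\label{eq:count}
\end{align}
cyclically consecutive indices. For $b=0$ this is $\lfloor N\eta_0\rfloor+1$,
and $N\eta_0\to2/(\pi\delta)$ as $N\to\infty$.\footnote{This agrees with the
count $\lceil N\eta_0\rceil$ of~\cite{WangFang24} unless $N\eta_0$ is an
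integer, in which case the closed arc can hold one more grid point.}
For $b\ne0$, Theorem~\ref{thm:two} gives $\eta<\eta_1$, so~\eqref{eq:count} is
at most
\begin{align}
\bar K&\triangleq\bigg\lceil\frac{2\sqrt2}{\pi\delta}
+\frac{ND}{2}\Big|\frac1{\mu_0}-\frac1\mu\Big|\bigg\rceil\notag\\
&\le\bigg\lceil\frac{2\sqrt2}{\pi\delta}
+\frac{N}{1.24}\sqrt{\frac2{N-1}}\bigg\rceil,
\label{eq:K}
\end{align}
where the last step is~\eqref{eq:rho}. This is the block length of
\cite[Eqs.~(56)--(58)]{WangFang24}. For fixed $\delta$,
condition~\eqref{eq:range} holds for all large $N$ by~\eqref{eq:rho}. The
entries of $\bm\alpha_0$ of magnitude at least $\delta$ therefore lie in one
cyclic block that contains a fraction $\mathcal{O}(1/\sqrt N)$ of the indices.

\begin{remark}
\label{rem:multi}
If $|\bm\beta_\mu(m)|\ge\delta\sum_l|g_l|>0$, then
$|\bm\alpha_l(m)|\ge\delta$ for some $l$. These entries of $\bm\beta_\mu$ thus
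lie in $L$ blocks, which contain a fraction $\mathcal{O}(L/\sqrt N)$ of the
indices.
\end{remark}

\subsection{Range of Validity and Numerical Comparison}
Under A1, condition~\eqref{eq:range} is mild. By~\eqref{eq:rho},
$\rho<3.583/\sqrt{N-1}$, so the condition holds in each row of the following
table.
\begin{center}
\begin{tabular}{lll}
\hline
Array size & Resulting bound on $\rho$ & Threshold\\
\hline
$N\ge13$ & $\rho<\pi/3$ & $\delta\ge2/N$\\
$N\ge256$ & $\rho<0.225$ & $\delta\ge1.03/N$\\
$N\ge401$ & $\rho<0.17915<\pi/2-u_*$ & $\delta>c_*/N$\\
\hline
\end{tabular}
\end{center}
This covers the regime $\delta=0.01$, $N\ge256$ considered
in~\cite{WangFang24}. With $\delta=0.01$ and the largest $\rho$ allowed
by~\eqref{eq:rho}, the count~\eqref{eq:count} with $\eta=\eta_0$ is $84$ for
$N=256$ and $101$ for $N=1024$. The corresponding values of~\eqref{eq:K} are
$109$ and $127$.

If $N\delta\le2\sqrt2/\pi\approx0.9$, then $\eta_1\ge1$
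and~\eqref{eq:block} holds trivially. Between this value and $c_*$, the
conclusion is false for the exact coefficients, so the restriction
$N\delta>c_*$ is not an artifact of our method.

\begin{proposition}
\label{prop:sharp}
Fix $c\in(2\sqrt2/\pi,c_*)$ and let $\delta=c/N$. For every sufficiently large
$N$, there is an $a\in(\pi\eta_1,\pi)$ such that $M(a,b)>\delta$ for all
sufficiently small $b>0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

For small arrays, some condition on $\rho$ is needed as well. The values
$N=2$, $a=-3$, $b=-\pi$, $\delta=0.9$ give $M(a,b)=\sin(3/2)>\delta$ and
violate~\eqref{eq:block}. We do not claim that the term $1/\cos\rho$
in~\eqref{eq:range} is optimal. Under A1 it matters only for $N\le400$.

\section{Conclusions}
\label{sec:end}
We derived the block sparsity of hybrid near/far-field channels from one
telescoping identity and one summation by parts. The argument recovers the
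block of~\cite{WangFang24}, applies to the exact coefficients, and for large
$N\delta$ reduces the margin on each side by a factor close to $\sqrt2$. The
block-RIP analysis of~\cite{WangFang24}, which takes $\bar K$ as an input, is
a separate matter and was not revisited.

\appendices

\section{Proof of Proposition~\ref{prop:coh}}
\label{app:coh}
For real $p,q$, put $\Lambda_n\triangleq pn+qn^2$ and
$x_n\triangleq p/2+qn$. Assume that $x_0,\dots,x_K\in(0,\pi)$, and let
\begin{align*}
w_n\triangleq1/\sin x_n\ge1,\qquad z_n\triangleq e^{-j(\Lambda_n-x_n)}.
\end{align*}
Since $\Lambda_{n+1}-x_{n+1}=\Lambda_n+x_n$, we have
\begin{align}
z_n-z_{n+1}=2j\sin(x_n)\,e^{-j\Lambda_n}.
\end{align}
Multiplying by $w_n$ and summing by parts gives
\begin{align*}
2j\sum_{n=0}^Ke^{-j\Lambda_n}
=w_0z_0-w_Kz_{K+1}+\sum_{n=1}^K(w_n-w_{n-1})z_n.
\end{align*}
The function $1/\sin$ is convex on $(0,\pi)$, so $w_n$ decreases to its
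minimum and then increases, either part possibly being empty. Hence
$\sum_{n=1}^K|w_n-w_{n-1}|=w_0+w_K-2\min_nw_n$. As $|z_n|=1$,
\begin{align}
\bigg|\sum_{n=0}^Ke^{-j\Lambda_n}\bigg|\le w_0+w_K-\min_{0\le n\le K}w_n.
\label{eq:key}
\end{align}
If every $x_n\le\pi/2$, then $w_n$ is monotone and the right side
of~\eqref{eq:key} equals $\max_nw_n$.

Changing the signs of both $\tilde a$ and $b$ conjugates the sum and the
integral, and preserves $\gamma$ and $\rho$. Since $\gamma>0$, we may
therefore assume that $0<\tilde a\le\pi$, and then $\tilde a+2bt\ge\gamma$ on
$[0,N-1]$.

\subsection{The Sum}
Take $(p,q,K)=(\tilde a,b,N-1)$, so that $\gamma/2\le x_n\le\pi/2+\rho<\pi$.
If every $x_n\le\pi/2$, then~\eqref{eq:key} gives
$NM(a,b)\le1/\sin(\gamma/2)$. Otherwise $x_0\le\pi/2<x_K$, so
$\cos\rho=\cos(x_K-x_0)\le\sin x_0\sin x_K$. Using~\eqref{eq:key} and
$w_n\ge1$, we obtain
\begin{align*}
NM(a,b)\le w_0+w_K-1\le w_0w_K\le1/\cos\rho.
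\end{align*}

\subsection{The Integral}
Take $(p,q,K)=(\tilde a/k,b/k^2,k(N-1))$ for a large integer $k$. Then
$x_n=(\tilde a+2bn/k)/(2k)$ lies in $[\gamma/(2k),\pi/2]$,
and~\eqref{eq:key} gives
\begin{align*}
\bigg|\frac1k\sum_{n=0}^{k(N-1)}e^{-j(\tilde an/k+bn^2/k^2)}\bigg|
\le\frac{1}{k\sin(\gamma/(2k))}.
\end{align*}
As $k\to\infty$, the left side tends to $N\widetilde M(a,b)$ and the right
side to $2/\gamma$.

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}
In case (i), Proposition~\ref{prop:coh} gives
$\gamma\le2/(N\delta)=\pi\eta_1/\sqrt2$. In case (ii),
Theorem~\ref{thm:one} gives $\gamma\le\pi\eta_0=2u$, where
$u=\arcsin(1/(N\delta))<u_*$. Since $\sin(u)/u$ decreases on $(0,\pi/2]$, we
have $2u<2\sqrt2\sin u=\pi\eta_1$.

Finally, $\gamma$ is the distance from $\tilde a$ to $[-2\rho,0]$ if $b>0$,
and to $[0,2\rho]$ if $b<0$. Thus $\gamma\le\pi\eta_1$ is the same
as~\eqref{eq:block}.

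\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}
Put $v\triangleq\sqrt2/c=\pi\eta_1/2$. Since $c_*=\sqrt2/u_*$, we have
$u_*<v<\pi/2$, and so $\sin v<v/\sqrt2=1/c$. Let $a$ be the least odd multiple
of $\pi/N$ that exceeds $2v$. As $N\to\infty$, we have $a\to2v<\pi$ and
\begin{align*}
NM(a,0)=\frac{|\sin(Na/2)|}{\sin(a/2)}
=\frac1{\sin(a/2)}\to\frac1{\sin v}>c.
\end{align*}
Hence $M(a,0)>\delta$ for large $N$. By continuity, the inequality persists
for small $b>0$.

\end{document}
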